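# A Short Proof and a Correction of Griewank's Convergence Theorem for Generalized Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Griewank's theorem on generalized descent describes when a search trajectory reaches its target level and when it escapes to infinity. Its first part concerns homogeneous objective functions. Its second part, published without proof, admits a radial perturbation, provided the target is the minimal value, the sensitivity is the reciprocal of the growth order $d$, and the initial direction is sufficiently radial. We obtain both parts from one first-order identity. The first part is proved as stated, and so is the second for $d\ge2$. For $d<2$ and at least two variables, the published second part is false; we give counterexamples and prove it with a corrected constant.

**Key Words:** Global optimization, generalized descent, search trajectories, monotonicity formulas.

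## 1. Introduction

Let $f$ be an objective function on $\mathbb R^n$, let $c$ be a *target level*, and let $e>0$ be a *sensitivity*. Griewank (Ref. 1) proposed to look for points with $f\le c$ along the solutions of

$$x''=-e(I-x'x'^T)\nabla f(x)/[f(x)-c],\qquad f(x_0)>c,\quad \|x_0'\|=1. \tag{1}$$

His main result, Theorem 5.1 of Ref. 1, gives conditions for convergence and divergence when $f$ is separable in polar coordinates about its minimizer. For homogeneous $f$, his proof analyzes a second-order equation for the distance $r$ to the minimizer. The proof for general separable $f$, which may have many local minima, is omitted on account of its length. We know of no later proof, and we have not seen the thesis (Ref. 2) in which the method originated.

The proof given here uses only the first derivative of

$$r(r'-\alpha)/(f-c)^e,$$

where $\alpha$ is a constant. The choice $\alpha=0$ controls the sign of $r'$. A small nonzero $\alpha$ keeps $r'$ away from zero, so that a bounded trajectory must have finite length.

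Section 2 relates this argument to earlier work. Section 3 derives the identity and, as a by-product, reproves the other theorem of Ref. 1. Section 4 contains the main theorem and the counterexamples.

## 2. Motivation and Earlier Work

**Trajectories as Rays.** The variational origin of (1), noted in Ref. 1, is Fermat's principle for the refractive index $(f-c)^{-e}$. In ray optics, escape to infinity is classically deduced from the growth of the inner product of position and momentum; see Graham, Pembery, and Spence (Ref. 3, Section 7). That setting has a bounded index. Here the index is infinite on the target set, and we must also show that this set is reached in finite length.

**Comparison to Similar Arguments.** Our quantity with $\alpha=0$ is the inner product just mentioned. It occurs in Eqs. (6) and (14) of Ref. 1, and the sign discussion in Step 1 below is essentially Griewank's. Its square occurs in his Eq. (7). Our constant in the separable case equals his when $d=2$, so his omitted proof may rest on the same estimate. Regions of phase space of the form $r'>\alpha$ or $r'<\alpha$ are the outgoing and incoming regions of scattering theory, as in Isozaki and Kitada (Ref. 4). The simplification offered here is the use of the shift $\alpha$ to replace the analysis of $r''$ and of the limits of $r$ and $r'$.

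## 3. Properties of the Defining Differential Equation

A *trajectory* is a solution of (1) on the maximal interval $[0,t_c)$ on which $f(x)>c$. Along it, we write

$$\phi=f(x(t)),\qquad g=\nabla f(x(t)),\qquad y=\phi-c>0.$$

By (1), $(1-\|x'\|^2)/y^{2e}$ is constant, so $\|x'\|\equiv1$. If $t_c<\infty$, then $x(t)$ has a limit $x_c$. Moreover, $f(x_c)=c$, since otherwise the solution could be extended. The functions of Section 4 may be nonsmooth at their minimizer. As in Ref. 1, trajectories are continued through that point if it lies above the target; this convention is justified at the end of Section 4.

**Lemma 3.1.** Let $r=\|x\|$ and $M_\alpha=r(r'-\alpha)/y^e$, with $\alpha$ constant. Wherever (1) holds,

$$(x'/y^e)'=-eg/y^{e+1}, \tag{2}$$

and, if $r>0$,

$$y^{e+1}M_\alpha'=(y-eg^Tx)-\alpha(yr'-er\phi'). \tag{3}$$

**Proof.** Equation (1) reads $yx''-e\phi'x'=-eg$, which is (2). To obtain (3), apply the product rule to $M_\alpha=x^T(x'/y^e)-\alpha r/y^e$. ∎

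The next result is Theorem 3.1 of Ref. 1. It yields to the same kind of shift, but is not needed in Section 4.

**Theorem 3.1.** *Final Approach.* Let $f\in C^2(\mathbb R^n)$, with $\nabla f\ne0$ on $f^{-1}(c)$, and put $H=\nabla^2f(x(t))$. With all limits taken as $t\to t_c$, the following are equivalent:

(i) $\liminf y=0$, $\ \liminf\|g\|>0$, and $\limsup\|H\|<\infty$;

(ii) $t_c<\infty$;

(iii) $x\to x_c\in f^{-1}(c)$ and $x'\to-g_c/\|g_c\|$, where $g_c=\nabla f(x_c)$.

**Proof.** Each of (ii) and (iii) gives $x\to x_c\in f^{-1}(c)$, and hence (i). Assume (i), fix $0<\alpha<\liminf\|g\|$, and put $N=(\phi'+\alpha)/y^e$. By (2) and $|\phi'|\le\|g\|$,

$$y^{e+1}N'=y\,x'^THx'-e(\|g\|^2+\alpha\phi')\le y\|H\|-e\|g\|(\|g\|-\alpha).$$

So there is a $\delta>0$ such that, near $t_c$, we have $N'\le-\delta/y^{e+1}$ whenever $y<\delta$. At a zero of $y'$, we have $N'=y''/y^e$. Thus, near $t_c$, $y$ has no local minimum below $\delta$, and $\liminf y=0$ forces $y<\delta$ from some time on.

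The integral of $y^{-e-1}$ up to $t_c$ diverges, because either $t_c=\infty$ or $y=O(t_c-t)$. Hence $N\to-\infty$, and $\phi'<-\alpha$ near $t_c$. Since $\phi>c$, this proves (ii). Letting $\alpha\uparrow\|g_c\|$ gives $g_c^Tx'\to-\|g_c\|$, which proves (iii). ∎

## 4. Convergence and Divergence Properties

From now on, $r=\|x-\hat x\|$ and $f$ is *separable*:

$$f(x)=\hat f+\gamma(r)\,h((x-\hat x)/r)\,r^d,\qquad f(\hat x)=\hat f. \tag{4}$$

Here $d>0$, $\gamma\in C^1(0,\infty)$, $h\in C^2(\mathbb R^n)$, and

$$0<\mu_0\le\gamma\le\mu_1=\eta\mu_0,\qquad 0<\lambda_0\le h\le\lambda_1=\kappa\lambda_0.$$

We keep the abbreviations of Ref. 1:

- $f_c=c$ means that $t_c<\infty$ and $\phi\to c$;
- $x_c=\hat x$ means that $t_c<\infty$ and $x\to\hat x$;
- $r_c=\infty$ means that $t_c=\infty$ and $r\to\infty$.

We also need the sets

$$S^+=\{x\mid\lambda_0(1-ed)r^d>c-\hat f\},\qquad S^-=\{x\mid\lambda_1(1-ed)r^d<c-\hat f\}.$$

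**Theorem 4.1.** *Convergence and Divergence.* Let $f$ have the form (4).

(i) If $\gamma\equiv1$, every trajectory behaves as shown in Table 1.

Table 1. The homogeneous case. As in Ref. 1, nothing is asserted in the top right box.

| | | $c>\hat f$ | $c=\hat f$ | $c<\hat f$ |
|---|---|---|---|---|
| $ed>1$ | $r_0'<0$ | $f_c=c$ | $x_c=\hat x$ | — |
| | $r_0'>0$ | $f_c=c$ or $r_c=\infty$ | $x_c=\hat x$ or $r_c=\infty$ | — |
| $ed=1$ | $r_0'<0$ | $f_c=c$ | $x_c=\hat x$ | $r_c=\infty$ |
| | $r_0'>0$ | $f_c=c$ or $r_c=\infty$ | $r_c=\infty$ | $r_c=\infty$ |
| $ed<1$ | $r_0'<0$ | $x_0\in S^-\Rightarrow f_c=c$ | $x_c=\hat x$ or $r_c=\infty$ | $r_c=\infty$ |
| | $r_0'>0$ | $x_0\in S^+\Rightarrow r_c=\infty$ | $r_c=\infty$ | $r_c=\infty$ |

A *box* comprises both signs of $r_0'$. The last column requires no condition on $r_0'$.

(ii) Let $ed=1$ and $c=\hat f$, and put

$$a=\eta^{2/d},\qquad b=\kappa^{2/d},\qquad B(k)=(a-1)[(b-1)k+b].$$

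If $\gamma$ has $k^-<\infty$ local minima in $(0,r_0)$, then

$$r_0'<-\sqrt{B(k^-)}\ \Rightarrow\ x_c=\hat x.$$

If $\gamma$ has $k^+<\infty$ local minima in $(r_0,\infty)$, then

$$r_0'>\sqrt{B(k^+)}\ \Rightarrow\ r_c=\infty.$$

An interval of local minimizers is counted once.

**Proof.** By translation, we may take $\hat x=0$ and $\hat f=0$.

(i) The center box is the case $\eta=1$ of (ii), which is proved independently below. Consider the other seven boxes. Homogeneity gives $g^Tx=d\phi$. Together with compactness of the unit sphere, it also gives $r\|g\|\le K\phi$ for a constant $K$. Therefore, by (3),

$$|y^{e+1}M_\alpha'-D|\le|\alpha|(y+eK\phi),\qquad D\equiv y-ed\phi=(1-ed)\phi-c. \tag{5}$$

*Step 1: the sign of $r'$.* Put $\sigma=-1$ if $ed\ge1$ and $c\ge0$, and $\sigma=1$ if $ed\le1$ and $c\le0$. In these six boxes,

$$\sigma D=|1-ed|\phi+|c|>0.$$

By (5), $\sigma M_0=\sigma rr'/y^e$ increases strictly, so that

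$$\sigma r_0'>0\ \Rightarrow\ \sigma r'>0\ \text{ on }[0,t_c). \tag{6}$$

In the bottom left box, put $\sigma=\operatorname{sign}r_0'$, so that the hypothesis is $x_0\in S^\sigma$. As long as $\sigma r'>0$, the bounds $\lambda_0r^d\le\phi\le\lambda_1r^d$ show that $\sigma D$ is at least the positive margin by which $x_0$ satisfies the inequality defining $S^\sigma$. Thus $\sigma M_0$ increases, and $r'$ cannot have a first zero.

In all seven boxes, then, (6) holds, $\sigma D>0$, and $\inf|D|>0$ if $c\neq0$.

*Step 2: either $t_c<\infty$ or $r_c=\infty$.* Suppose that neither holds. Since $M_0$ is strictly monotone, $r$ is eventually positive and monotone. So $r$ is bounded, and so is $\phi$. There is then an $\epsilon>0$ with

$$\sigma D\ge2\epsilon(y+eK\phi).$$

For $c\ne0$, this follows from $\inf|D|>0$; for $c=0$, both sides are positive constant multiples of $\phi$. With $\alpha=\sigma\epsilon$, (5) gives $\sigma M_\alpha'\ge\epsilon/y^e$, which is bounded away from zero. Hence

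$$r(\sigma r'-\epsilon)/y^e=\sigma M_\alpha\to\infty.$$

Thus $\sigma r'>\epsilon$ for all large $t$, which is impossible for bounded $r$.

*Step 3: the table.* The alternative $t_c<\infty$ means $f_c=c$, and for $c=0$ it means $x_c=\hat x$. So Step 2 gives the entries containing "or". If $\sigma=-1$ and $r_0'<0$, then (6) excludes $r_c=\infty$. If $\sigma=1$ and $r_0'>0$, then $D>0$ and (6) give $y>ed\phi\ge ed\lambda_0r_0^d$, which excludes $t_c<\infty$. If $c<0$, then $y\ge-c$ excludes it as well.

(ii) Here $y=\gamma hr^d$, so $r>0$ and $M_0=r'/(\gamma h)^e$. With $\gamma_r=d\gamma/dr$, we have $g^Tx=(d+r\gamma_r/\gamma)y$, and (3) becomes

$$M_0'=-e(\gamma_r/\gamma)/(\gamma h)^e.$$

Along the trajectory, put $U=(\mu_1/\gamma)^{2e}\in[1,a]$ and $V=(\lambda_1/h)^{2e}\in[1,b]$. Multiplication by $2(\mu_1\lambda_1)^{2e}M_0$ gives

$$(UVr'^2)'=VU'. \tag{7}$$

Let $k=k^\pm$ according to the sign of $r_0'$, and suppose that $r'\ne0$ on $[0,t)$. Then $U$ has at most $k$ local maxima in $(0,t)$. It therefore descends at most $k+1$ times, each time by at most $a-1$. Integrating (7), we obtain

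$$\begin{aligned}
ab\,r'(t)^2&\ge r_0'^2+\int_0^tU'\,d\tau+\int_0^t(V-1)U'\,d\tau\\
&\ge r_0'^2-(a-1)-(b-1)(k+1)(a-1)=r_0'^2-B(k)>0.
\end{aligned}$$

So $r'$ has no first zero, and $|r'|$ is bounded below by a positive constant on $[0,t_c)$. If $r_0'<0$, this forces $t_c<\infty$, and so $x_c=\hat x$. If $r_0'>0$, then $y\ge\mu_0\lambda_0r_0^d$, so $t_c=\infty$ and $r\to\infty$. ∎

**Comments on Theorem 4.1.** Part (i) is Theorem 5.1(i) of Ref. 1. There, a finite positive limit of $r$ is excluded by asserting that $r'\to0$ and passing to a lower limit in the equation for $r''$. This requires control of a term $\phi'r'/y$, whose denominator may tend to zero. Finite length in the case $r\to0$ needs a further argument, which is not supplied. Step 2 settles both matters at once, for all seven boxes.

Part (ii) is printed in Ref. 1 with $\eta,\kappa$ in place of $a,b$. For $d=2$, the two statements coincide. For $d>2$, we have $a\le\eta$ and $b\le\kappa$, so ours implies the printed one. For $n=1$, the trajectories are straight and both statements are trivial. For all remaining $n$ and $d$, the printed statement is false.

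**Counterexamples for $d<2$.** Let $n\ge2$, $e=1/d>1/2$, $c=\hat f$, $h\equiv1$, $r_0=1$, and

$$\gamma(r)=1+(\eta-1)\left(\frac{r^2-1}{r^2+1}\right)^2.$$

Then $\kappa=1$ and $k^\pm=0$, so the printed condition is $r_0'^2>\eta-1$. Since $2e>1$, for $\eta>1$ close to $1$ we can choose $r_0'$, of either sign, with

$$\eta-1<r_0'^2<1-\eta^{-2e}.$$

One example is $d=1$, $\eta=6/5$, $r_0'=\pm1/2$. As $V\equiv1$, Eq. (7) says that $U(1-r'^2)$ is constant. Hence

$$U\ge\eta^{2e}(1-r_0'^2)>1$$

along the trajectory. But $(\eta/\gamma(r))^{2e}$ tends to $1$ both as $r\to0$ and as $r\to\infty$. So $r$ stays in a compact subinterval of $(0,\infty)$, and both printed implications fail.

**Passage through the Minimizer.** A trajectory can meet $\hat x$ before $t_c$ only if $c<\hat f$. It is then understood to be a $C^1$ curve satisfying (1) except at isolated times. Since $M_\alpha=(x^Tx'-\alpha r)/y^e$ is continuous at such times, the proof above applies unchanged. Ref. 1 takes the continuation as part of the definition. For completeness, we check that it exists in the two boxes concerned, again with $\hat x=0$ and $\hat f=0$.

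Suppose that $x\to0$ as $t\uparrow T<\infty$. Then $M_0\to0$ and, by (5), $M_0'\to(-c)^{-e}$. Hence $rr'\sim t-T$ and $r\sim T-t$. So $x''=O((T-t)^{d-1})$ is integrable, and $x'$ tends to a unit vector $v$.

Let $F(x,x')$ denote the right-hand side of (1). On the continuous functions $u$ on $[T,T+\tau]$ with $\|u-v\|\le1/2$, consider the map

$$u\mapsto v+\int_T^tF(x(s),u(s))\,ds,\qquad x(s)=\int_T^su.$$

The point $x(s)$ lies in the ball with center $(s-T)v$ and radius $(s-T)/2$. On this ball, $\nabla f=O((s-T)^{d-1})$ and $\nabla^2f=O((s-T)^{d-2})$. Thus the integral and its Lipschitz constant in $u$, for the supremum norm, are both $O(\tau^d)$. For small $\tau$, the map is a contraction of the set into itself, and its fixed point gives the continuation.

## 5. Summary and Conclusions

Both parts of Griewank's convergence theorem follow from the identity (3). In the homogeneous case, $\alpha=0$ determines the direction of radial motion, and a small shift excludes bounded trajectories of infinite length. In the separable case with $ed=1$ and $c=\hat f$, the identity reduces to (7), and it suffices to count the descents of $U$. The published threshold for that case is valid for $d\ge2$, but fails for $d<2$ when $n\ge2$. Replacing $\eta$ and $\kappa$ by $\eta^{2/d}$ and $\kappa^{2/d}$ makes it valid for every $d>0$.
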